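\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks
\usepackage[ruled]{algorithm2e}
\usepackage{cite}
\usepackage{booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}

\title{Best-Response Functions of Energy-Sharing Markets with Voltage Constraints: Doubly Exponential in Depth, Linear under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchical energy-sharing market can be cleared without iteration if each market reports its exact best-response function to the layer above. This function is short for a market with no internal network, but no comparable guarantee has been available for a market that enforces voltage limits on its own feeder. This paper determines its size. On a linearized radial feeder with depth $d$, $N$ buses and $M$ prosumers, the worst-case number of breakpoints is $(M+N)^{2^{\Theta(d)}}$, and 120 buses with 8,100 prosumers can produce $10^{32}$. Every feeder admits data that cause exponentially many transitions in its depth, also under exact AC power flow. We then prove that all such instances are fragile. On every linearized feeder, noise in the loads and linear cost coefficients reduces the expected number of breakpoints to $O(M)$, with a constant that depends on the network only through its loading. The exact function can then be traced from one initial dispatch in expected $O(M\log M+MN)$ operations.
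\end{abstract}

\section{Introduction}

Hierarchical energy-sharing markets coordinate large prosumer populations by letting each layer deal only with aggregates of the layer below \cite{su}. The layers need not exchange prices repeatedly. It suffices that each market reports, once, its net export as a function of the price. Whether this is practical depends on the size of that best-response function.

The difficulty lies in voltage limits. Without them, a higher price never lowers any prosumer's output, so each prosumer crosses each of its thresholds at most once. With them, extra output near the substation can force distant prosumers to curtail, and the same threshold can be crossed many times.

Earlier work falls into three groups. The first constructs the function for a market with no internal network. Liu, Su, Wang and Liu \cite{liu} use monotone mode transitions to trace a function with linearly many pieces. Voltage limits are left to a top layer, which sees the entire network and solves a mixed-integer program. Their construction is the starting point of this paper.

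The second group aggregates an entire voltage-constrained feeder. Mousavi and Wu \cite{mousavi} compute its wholesale bid by parametric programming. Tan et al.\ \cite{tan} compute an equivalent projection by vertex enumeration and prove finite termination. Both obtain compact functions on test feeders, but to our knowledge no polynomial bound on their size has been proved.

The third group studies parametric programs in general. Exponentially long solution paths are known for linear programs \cite{murty}, regularization paths \cite{gjm,mairal} and quadratic flows on nested Braess networks \cite{klimm}. None of these constructions is a radial feeder. Tree structure often prevents such growth: box-constrained quadratic programs on forests have value functions of linear size \cite{delpia}. That result does not apply here, because generation costs couple voltages two lines apart. Polynomial expected path lengths are known when the constraint matrix is perturbed \cite{st,lisinger} or when each constraint is perturbed separately \cite{kelner,bach}. In a market, however, impedances and voltage limits are fixed, and only loads and bids vary.

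It has thus remained open whether exact non-iterative clearing scales through a voltage-constrained layer. We answer this question in the worst case and in expectation:
\begin{enumerate}
\item \textbf{The worst-case size of the best-response function.} The number of breakpoints is at most $(18(M+N))^{2^{d-1}}$ and can reach $M^{2^{d/3-1}}$ (Theorem~\ref{thm:depth}). Hence even feeders of logarithmic depth admit no polynomial bound. Growth exponential in the depth occurs on every feeder, whatever its impedances, and persists in the AC branch flow model (Theorem~\ref{thm:every}).

\item \textbf{A linear expected bound and an exact non-iterative algorithm.} For any feeder and any nominal data, noise in loads and linear cost coefficients gives $O(M)$ expected breakpoints at bounded loading (Theorem~\ref{thm:smooth}). This is the same order as with no network. The main step uses a discrete Kato inequality to move all slack buses away from their limits at once by a small total change of load.
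\end{enumerate}

The upper bounds concern the linearized branch flow model with a quadratic loss charge. Section II states the model and Section III its structural properties. Section IV gives the main results and the algorithm. Section V works through an example, and Section VI concludes.

\section{Market Description and Formulation}

We consider one market, its feeder, and the layer above it.

\textbf{Feeder:} The network is a tree with root $0$ and other buses $\mathcal N=\{1,\dots,N\}$. Line $j$ joins bus $j$ to its parent $\pi(j)$ and has impedance $\zeta_j=r_j+\mathrm ix_j$, with $r_j>0$ and $x_j\ge0$. Put $\rho_j=2r_j$. The subtree of $j$ is $T_j$, and the depth $d$ is the largest number of lines on a path from the root.

\textbf{Prosumers:} Bus $i\in\mathcal N$ hosts a set $U_i$ of prosumers with total net load $D_i\in\mathbb R$. There are $M$ prosumers in all. Prosumer $m$ generates $p_m\in[0,\overline p_m]$ at cost $\frac{c_m}{2}p_m^2+b_mp_m$, where $c_m,\overline p_m>0$. Let $C=\operatorname{diag}(c_m)$ and let $E$ be the $N\times M$ bus--prosumer incidence matrix. The net injections are $z=Ep-D$.

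\textbf{Upper layer:} It sets a price $w$ for the net export $\one^\top z$.

Let $v_j$ be the squared voltage magnitude, with $v_0$ fixed, and put $u_j=v_j-v_0$. The linearized branch flow model \cite{baran} reads
\begin{equation}\label{eq:flow}
P_j=\sum_{i\in T_j}z_i,\qquad u_j=u_{\pi(j)}+\rho_jP_j,\qquad u_0=0 .
\end{equation}
For a function $h$ on all buses, let $(\Lap h)_i=\sum_{k\sim i}(h_i-h_k)/\rho_{ik}$, where $\rho_{ik}$ belongs to the line joining $i$ and $k$. Let $L$ be $\Lap$ without the root's row and column. Then \eqref{eq:flow} says $Lu=z$. The inverse $R=L^{-1}$ is entrywise nonnegative, and
\begin{equation}\label{eq:R}
y^\top Rz=\sum_{j}\rho_j\Big(\sum_{i\in T_j}y_i\Big)\Big(\sum_{i\in T_j}z_i\Big).
\end{equation}
All buses share the limits $0<\underline v\le v_j\le\overline v$, and $v_0\in[\underline v,\overline v]$. We write them as $\underline u\le u_j\le\overline u$ and put $B=\overline u-\underline u>0$. Given $w$, the market solves
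\begin{subequations}\label{model}
\begin{align}
\min_{p}\quad&\tfrac12p^\top Cp+b^\top p+\tfrac\tau2 z^\top Rz-w\,\one^\top z\\
\text{s.t.}\quad&z=Ep-D,\quad u=Rz,\\
&0\le p_m\le\overline p_m\ :\ \nu_m,\quad\forall m,\\
&\underline u\le u_j\le\overline u\ :\ \mu_j,\quad\forall j\in\mathcal N.
\end{align}
\end{subequations}
Network losses equal $z^\top Rz/(2v_0)$ to second order, so $\tau\ge0$ is a loss charge. Feasibility does not depend on $w$, and a feasible instance has a unique optimum. The \emph{best-response function} is
\[
X(w)=\one^\top z^*(w).
\]
As for any strictly convex parametric quadratic program, it is continuous, nondecreasing and piecewise linear. A \emph{breakpoint} is a price at which its slope changes.

Without the network, \eqref{model} describes the lower-layer equilibrium of \cite{su,liu} when prosumers do not trade directly with the utility. If that market has elasticity $a$, base price $w^0$ and individual loads $D_m$, replace $(c_m,b_m)$ by $(c_m+a,\,b_m-aD_m)$ and put $w=w^0-aX$. This change of variable preserves the number of breakpoints.

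We also use the \emph{AC market}. It minimizes
\[
\tfrac12p^\top Cp+b^\top p-w\Big(\one^\top z-\sum_jr_j\ell_j\Big)
\]
under the same capacity and voltage limits and the exact branch flow equations \cite{farivar}, with complex flows $S_j$ and squared currents $\ell_j$:
\begin{subequations}\label{eq:ac}
\begin{align}
S_j&=z_j+\sum_{k:\pi(k)=j}(S_k-\zeta_k\ell_k),\qquad \ell_jv_j=|S_j|^2,\\
v_j&=v_{\pi(j)}+2\operatorname{Re}(\overline{\zeta_j}S_j)-|\zeta_j|^2\ell_j .
\end{align}
\end{subequations}

\section{Structural Properties of the Feeder Subproblem}

The optimality conditions of \eqref{model} are
\begin{subequations}\label{kkt}
\begin{gather}
Cp+b+\nu=E^\top\lambda,\qquad Lu=Ep-D,\\
\lambda=\psi-\tau u,\qquad \psi=w\one-R\mu,
\end{gather}
\end{subequations}
together with the requirement that each pair $(p_m,\nu_m)$ and $(u_j,\mu_j)$ is in one of three modes:
\begin{enumerate}
\item \textbf{Lower:} the primal variable is at its lower bound and the multiplier is nonpositive.
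\item \textbf{Free:} the primal variable is within its bounds and the multiplier is zero.
\item \textbf{Upper:} the primal variable is at its upper bound and the multiplier is nonnegative.
\end{enumerate}
Here $\lambda_i$ is the local price. With $\psi_0=w$ we have $\mu_j=-(\Lap\psi)_j$.

A \emph{pattern} $A$ assigns a mode to each of the $M+N$ pairs. It fixes one member of each pair and lets the other range over a closed interval or half-line. These moving variables form a vector $y$ in a box $Y_A$. Conditions \eqref{kkt} become $\Phi_A(y)=(b-w\one,D)$, where
\begin{equation}\label{eq:phi}
\Phi_A(y)=\big(-Cp-\nu-E^\top(\tau u+R\mu),\ Ep-Lu\big).
\end{equation}
Call $A$ \emph{regular} if the affine map $\Phi_A$ is invertible. In that case $y$ is affine in $w$. Its derivative $\dot y$ depends on $A$ but not on $(b,D)$. A \emph{transition} is a price at which some pair is in two modes at once.

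\begin{lemma}\label{lem:generic}
For all feasible $(b,D)$ outside a set of measure zero, the solution of \eqref{kkt} is unique for every $w$, only regular patterns occur, and there are finitely many transitions. At each transition exactly one pair switches between its free mode and a bound mode, and its moving variable has nonzero derivative on both sides. Every breakpoint is a transition.
\end{lemma}

Appendix~\ref{app:generic} contains the proof. Individual outputs need not be monotone in $w$, but their total speed is controlled.

\begin{lemma}\label{lem:speed}
In a regular pattern, let $J=-\partial p/\partial b$. Then
\[
\|\dot p\|_1\le\sum_m\frac1{c_m},\qquad \|\dot p\|_1^2\le(N+1)\,\dot X\,\operatorname{tr}J .
\]
\end{lemma}

This is proved in Appendix~\ref{app:speed}. The next lemma bounds the change of load needed to push every bus toward the middle of the band, in proportion to the speed of its voltage. Absolute values of vectors are taken entrywise.

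\begin{lemma}\label{lem:kato}
Let $u=Rz$ satisfy the voltage limits, and let $\dot u=R\dot z$ be arbitrary. Put $\theta_j=(\overline u+\underline u-2u_j)/B$ and $g_j=|\dot u_j|\,\theta_j$. Then
\[
\|Lg\|_1\le\Big(2+\frac{6\,\|R|z|\|_\infty}{B}\Big)\|\dot z\|_1 .
\]
\end{lemma}

The proof, in Appendix~\ref{app:kato}, uses the discrete form of Kato's inequality \cite{kato}.

\begin{remark}
Changing one voltage alone requires load changes of order $1/\rho_j$. A bus-by-bus estimate would therefore deteriorate as lines become short and numerous. Lemma~\ref{lem:kato} contains neither $1/\rho_j$ nor $N$.
\end{remark}

Finally, we describe how a binding limit reverses a price signal. Number the buses along a path from the root consecutively, and let $l\ge i+2$. A \emph{span solution} on $[i,l]$ is a pair $(u,\psi)$ with $u_i=u_l=0$ and
\begin{equation}\label{eq:span}
(\Lap\psi)_j=0,\quad c_j(\Lap u)_j+\tau u_j=\psi_j,\quad i<j<l,
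\end{equation}
where $\Lap$ is taken on the path. These are the equations for increments between two buses whose voltages are fixed. As before, $P_j=(u_j-u_{j-1})/\rho_j$.

\begin{lemma}\label{lem:span}
Each of $(\psi_l,P_l)$ and $(\psi_i,P_{i+1})$ parametrizes the span solutions linearly and bijectively. If $\psi_l,P_l>0$, then $\psi_i,P_{i+1}<0$, the sequence $\psi$ is strictly increasing, and $u_j<0$ for $i<j<l$.
\end{lemma}

\begin{proof}
Each interior $\psi_j$ is a strict convex combination of $\psi_i$ and $\psi_l$. The system for $u$ has an irreducible nonsingular M-matrix, whose inverse is positive. So $u_{i+1}$ and $u_{l-1}$ are combinations of $\psi_i$ and $\psi_l$ with positive coefficients. This gives the first claim.

Suppose $\psi_l,P_l>0$. Then $u_{l-1}<0$, so $\psi_i<0$ and $\psi$ increases. Let $s$ be the first index with $\psi_s\ge0$. If $u_j\ge0$ for some $s\le j<l$, the maximum principle on $[j,l]$ gives $u_{l-1}\ge0$, a contradiction. Hence $u_j<0$ for these $j$, and $u_s\le0$. The maximum principle on $[i,s]$ now gives $u_j<0$ for $i<j<s$. In particular $P_{i+1}<0$.
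\end{proof}

\section{Size of the Best-Response Function and Market-Clearing Algorithm}

\subsection{Worst-Case Size}

\begin{theorem}\label{thm:depth}
\begin{enumerate}
\item Every feasible instance of \eqref{model} of depth $d$ has at most $(18(M+N))^{2^{d-1}}$ breakpoints.
\item For all integers $h\ge1$, $n\ge2$ and every voltage band, there is an instance with $\tau=0$ and
\[
d=3h,\qquad N=\tfrac12(3^{h+1}-3),\qquad M=3^hn
\]
that has at least $n^{2^h}$ breakpoints.
\end{enumerate}
\end{theorem}

For $n\ge3^h$ the lower bound is at least $M^{2^{d/3-1}}$. Thus the size is polynomial at each fixed depth, but the degree of the polynomial is $2^{\Theta(d)}$. For $n=2$, a feeder of depth $O(\log N)$ has $2^{\Omega(N^{0.63})}$ breakpoints.

The proof is in Appendix~\ref{app:depth}. Three lines and one voltage limit act as a Wheatstone bridge. The bridge compares the responses of two sub-feeders and passes their difference, as a price, to a third. Nested bridges are used in \cite{klimm} to multiply the number of pieces by a constant at each level. Here the construction is recursive in three positions, and each level squares the number.

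Exponential growth does not require a specially designed network.

\begin{theorem}\label{thm:every}
Take any feeder of depth at least $4k+1$ and any open price interval $I$. Place one prosumer, with arbitrary $c_m,\overline p_m>0$, at each of the first $4k+1$ buses of a path from the root.
\begin{enumerate}
\item For every $\tau\ge0$ there are $b,D$ for which $X$ has at least $2^k$ breakpoints in $I$.
\item Suppose $v_0=\overline v$ and $I\subset(0,\infty)$. There are $b,D$ and $2^k+1$ increasing prices in $I$ at which the upper limit of the last of these buses is alternately binding and slack, in every global optimum of the AC market.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:every} gives the proof. As in \cite{murty,mairal}, each stage replays a smaller solution path backward and then forward. Lemma~\ref{lem:span} makes this possible for arbitrary impedances.

\subsection{Expected Size}

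The instances above are finely tuned. We now keep the network, the limits, $c_m$ and $\overline p_m$ fixed and arbitrary, and let only $(b,D)$ be uncertain.

\begin{assumption}\label{ass:noise}
The vector $(b,D)$ has a positive density $f$ such that, for some $\sigma_b,\sigma_D>0$,
\[
\Big|\log\frac{f(b,D)}{f(b',D')}\Big|\le\frac{\|b-b'\|_1}{\sigma_b}+\frac{\|D-D'\|_1}{\sigma_D}.
\]
\end{assumption}

This holds if independent Laplace noise of scales $\sigma_b,\sigma_D$ is added to any nominal data. The nominal data may themselves be random and correlated, for instance through the weather, because the condition is preserved under mixtures.

Let $c_{\min},c_{\max}$ be the extreme values of $c_m$, and $p_{\min},p_{\max}$ those of $\overline p_m$. Define
\begin{equation}\label{eq:kappa}
\hat z_i=\max\Big\{p_{\min},\sum_{m\in U_i}\overline p_m\Big\}+|D_i|,\qquad \kappa=\frac{\|R\hat z\|_\infty}{B}.
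\end{equation}
The \emph{loading} $\kappa$ measures, in units of the band, the voltage deviation that would arise if all capacities and loads acted in the same direction. Put
\[
\Gamma(\kappa)=\frac{3+6\kappa}{\sigma_D}+\frac{c_{\max}+\kappa\tau B/p_{\min}}{\sigma_b}+\frac{2+2\kappa}{p_{\min}} .
\]

\begin{theorem}\label{thm:smooth}
Let $K$ be the number of transitions in an open price interval $I$ of length $W$, with $K=0$ for infeasible data. Under Assumption~\ref{ass:noise}, on every feeder,
\begin{equation}\label{eq:main}
\Ex K\le M\,\Gamma(\Ex\kappa)\,\min\Bigg\{\frac{W}{c_{\min}},\ p_{\max}\sqrt{\frac{(N+1)W}{2\sigma_b}}\Bigg\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. The general plan of bounding the number of steps by the path length times the chance of a small slack goes back to \cite{kelner}; see also \cite{bach}. Lemma~\ref{lem:kato} allows us to treat all constraints together without perturbing the voltage limits.

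\begin{remark}
The first bound in \eqref{eq:main} involves the topology and impedances only through $\kappa$. At fixed prosumer ratings, noise levels and loading it is $O(M)$. This order is optimal, since each prosumer already causes two transitions when no limit binds. The loading stays bounded if the feeder is sized for its population, and grows if capacity is added to a fixed feeder. The second bound is $O(M\sqrt N)$ and does not deteriorate as the costs become linear.
\end{remark}

\begin{remark}
Reactive support with a strictly convex quadratic cost can be included when $\tau=0$. The network equation becomes $Lu=\tilde Ep-D$, and the export is $\chi^\top p$ plus a constant, with $\chi_m\in\{0,1\}$. For a reactive device at bus $i$, the column of $\tilde E$ has $\ell_1$ norm equal to $x_i/r_i$ plus the total variation of $x/r$ along the path to $i$. Let $\gamma\ge1$ bound all column norms. The proof applies with $z=Lu$, $\dot p=J\chi$ and $\|\dot z\|_1\le\gamma\|\dot p\|_1$. It gives \eqref{eq:main} with an extra factor $\gamma$, and with $(|\tilde E|\overline p)_i$ as the bus capacity in \eqref{eq:kappa}.
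\end{remark}

\subsection{Non-Iterative Clearing}

At local price $\lambda_i$, the generation at bus $i$ is
\[
s_i(\lambda_i)=\sum_{m\in U_i}\min\Big\{\overline p_m,\max\Big\{0,\frac{\lambda_i-b_m}{c_m}\Big\}\Big\}.
\]
Algorithm~\ref{alg} is the classical parametric active-set method \cite{best}, applied to these bus functions on the tree.

\begin{algorithm}
\caption{Non-Iterative Clearing of a Feeder}\label{alg}
\KwIn{Data of \eqref{model}; interval $I$; the solution of \eqref{kkt} at the left end of $I$}
\KwOut{$X$ on $I$ and the cleared dispatch}
Sort the thresholds at each bus and tabulate $s_i$\;
\While{$w$ is below the right end of $I$}{
Solve $(L\dot u)_i=s_i'\,(\dot\psi_i-\tau\dot u_i)$, with $\dot\psi_0=1$, $(\Lap\dot\psi)_j=0$ at free buses, and $\dot u_j=0$ at the others\;
Store $w,X,\dot X,\lambda,\dot\lambda$\;
Raise $w$ until some $\lambda_i$ reaches an end of its piece of $s_i$, a free voltage reaches a limit, a multiplier $\mu_j$ reaches zero, or $I$ ends\;
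Switch the corresponding piece or mode\;
}
Report $X$ and receive the clearing price\;
Look up $\lambda$ at that price and announce $\lambda_i$ at bus $i$\;
\end{algorithm}

\begin{proposition}
Under Assumption~\ref{ass:noise}, for almost all feasible data, Algorithm~\ref{alg} returns $X$ and the optimum of \eqref{model} exactly. It uses $O(M\log M+N(1+K))$ arithmetic operations. When \eqref{eq:main} is $O(M)$, the expected count is $O(M\log M+MN)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:generic}, each linear system has a unique solution, and each pass ends at the next transition with the correct switch. In the linear system, a subtree is summarized by an affine subspace of $\mathbb R^4$, namely the admissible values of $(\dot u,\dot\psi)$ at the two ends of its top line. Merging children one at a time and substituting back takes $O(N)$ operations. The next event is found among $O(N)$ candidates. Sorting and the final dispatch take $O(M\log M)$ operations.
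\end{proof}

\begin{remark}
A standard loss margin, in the spirit of \cite{gan,nick}, makes the dispatch secure under AC power flow. Equations \eqref{eq:ac} give $S_j=P_j-\sum_{k\in T_j\setminus\{j\}}\zeta_k\ell_k$ and $v=v_0\one+Rz-Z\ell$, for an entrywise nonnegative matrix $Z$. Suppose $\overline\ell\ge0$ satisfies
\[
\Big(|P_j|+\sum_{k\in T_j\setminus\{j\}}|\zeta_k|\overline\ell_k\Big)^2\le\underline v\,\overline\ell_j,\qquad\forall j,
\]
and the lower limit in \eqref{model} has been raised by $\|Z\overline\ell\|_\infty$. Then $\ell\mapsto(|S_j|^2/v_j)_j$ maps $[0,\overline\ell]$ into itself. Brouwer's theorem yields an AC solution within the original limits.
\end{remark}

\section{Case Study}

The examples in this section are analytical and involve no simulation.

\subsection{Loss of Monotonicity on Five Buses}

Take a line with five buses, $\rho_j=c_j=1$, $\tau=0$ and $\overline u=0$. Let the cost at bus $j$ be $z_j^2/2+b_jz_j$, with $b=(69,-2,11,-3,0)$. Capacities and lower voltage limits are taken wide enough to be slack. Table~\ref{tab} lists five optima, all with $\mu_1=\mu_3=0$. Each can be checked against \eqref{kkt} using $R_{ij}=\min(i,j)$, and the solution is linear between consecutive rows.

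\begin{table}[h]
\centering
\caption{Exact solution path on a five-bus line.}\label{tab}
\begin{tabular}{r r l l}
\toprule
$w$&$X$&$z$&$(\mu_2,\mu_4,\mu_5)$\\
\midrule
31.4&$-25.4$&$(-45.2,18.2,-2.4,4,0)$&$(0,6.6,1)$\\
34.4&$-23.4$&$(-43.2,19.2,-2.4,3,0)$&$(0,8.6,0)$\\
39&$-20$&$(-40,21,-2,2,-1)$&$(0,10,0)$\\
92&$-9$&$(-18,12,-6,3,0)$&$(36,5,0)$\\
121&$-3$&$(-6,7,-8,4,0)$&$(56,1,1)$\\
\bottomrule
\end{tabular}
\end{table}

As $w$ rises, the local price at bus 4 falls from $1$ to $-1$. Bus 2 then reaches its limit, and that price returns to $1$. The single transition at bus 5 therefore occurs twice. The four slopes of $X$ are $2/3$, $17/23$, $11/53$ and $6/29$.

\subsection{Scale of the Worst Case}

With $h=4$ and $n=100$, Theorem~\ref{thm:depth} gives a feeder with 120 buses, depth 12 and 8,100 prosumers. It is smaller than the test system of \cite{liu}. Without voltage limits its best-response function has at most 16,200 breakpoints. With them it has at least $10^{32}$.

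\section{Conclusion}

This paper determines the size of the function that a voltage-constrained market must report for exact non-iterative clearing. There are three findings. First, the worst-case size is doubly exponential in the depth of the feeder. Second, no choice of impedances prevents exponential growth on a deep feeder. Third, noise in loads and bids restores a linear expected size on every feeder of bounded loading, so exact tracing is efficient.

The analysis covers a single period and omits thermal limits. The lower bounds concern exact functions and do not rule out short approximations. For exact AC power flow we have proved only a lower bound. Whether the expected number of AC transitions is also linear remains open.

\begin{appendices}

\section{Proof of Lemma \ref{lem:generic}}\label{app:generic}
\begin{proof}
Suppose $A$ is not regular. Let $(\delta p,\delta\nu,\delta u,\delta\mu)\ne0$ lie in the kernel of the linear part of $\Phi_A$. One member of each pair is fixed, so $\delta p^\top\delta\nu=\delta u^\top\delta\mu=0$. Multiplying the first block of \eqref{eq:phi} by $\delta p^\top$ and using $E\,\delta p=L\,\delta u$ gives
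\[
\delta p^\top C\,\delta p+\tau\,\delta u^\top L\,\delta u=0 .
\]
Hence $\delta p=0$, $\delta u=0$, $\delta\nu=-E^\top R\,\delta\mu$ and $\delta\mu\ne0$. Any solution with pattern $A$ satisfies
\[
(R\,\delta\mu)^\top D=-\delta\nu^\top p-\delta\mu^\top u .
\]
The right side is a constant, since $\delta\nu$ and $\delta\mu$ vanish on free pairs. So $D$ lies in a fixed hyperplane. Exclude these finitely many hyperplanes.

Two solutions at the same price have the same $(p,u)$. Both fit the pattern in which every tight constraint is in a bound mode. That pattern is regular, so the solutions coincide.

For regular $A$ we have $y(w)=y(0)+w\dot y$, where $y(0)$ is an invertible affine function of $(b,D)$. Exclude the data for which a coordinate with zero derivative sits at an endpoint of its range. Also exclude those for which two coordinates with nonzero derivatives reach endpoints at the same price. These are again finitely many hyperplanes.

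There are now finitely many transitions. At each, exactly one pair is in two modes, so exactly two patterns fit. Each of the two is valid on just one side of the transition. Every other pattern is valid on a closed interval, possibly empty, that misses the transition. Since some pattern is valid at every price, the two lie on opposite sides. Between transitions the pattern is constant and $X$ is affine.
\end{proof}

\section{Proof of Lemma \ref{lem:speed}}\label{app:speed}
\begin{proof}
Within a pattern, $p$ minimizes a quadratic with Hessian $H=C+\tau E^\top RE\succeq C$ on an affine subspace. If the columns of $Q$ are a basis of its direction space, then $J=Q(Q^\top HQ)^{-1}Q^\top$, with $J=0$ if the subspace is a point. Thus $J\succeq0$, $JHJ=J$, $\dot p=J\one$ and $\dot X=\one^\top J\one$. Consequently
\begin{equation}\label{eq:energy}
\sum_mc_m\dot p_m^2\le\dot p^\top H\dot p=\dot X\le\|\dot p\|_1 .
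\end{equation}
Cauchy--Schwarz gives $\|\dot p\|_1^2\le(\sum_m1/c_m)\|\dot p\|_1$, which is the first bound.

The rows and columns of $J$ vanish for prosumers in a bound mode, so restrict all matrices to the free prosumers. The matrix $\Pi=C^{1/2}JC^{1/2}$ satisfies $\Pi^2\preceq\Pi$, so its eigenvalues lie in $[0,1]$. On the free rows, \eqref{kkt} gives $(\mathrm{Id}-CJ)\,\delta b=E^\top\delta\lambda$. Hence $\mathrm{Id}-CJ$, and the similar matrix $\mathrm{Id}-\Pi$, have rank at most $N$. The numbers $1-c_mJ_{mm}$ are therefore nonnegative and sum to at most $N$.

Since $J\succeq0$, we have $\dot p_m^2\le J_{mm}\dot X$. Summing over the $m$ with $J_{mm}>0$ and using \eqref{eq:energy},
\begin{align*}
\sum_m\frac{\dot p_m^2}{J_{mm}}&=\sum_mc_m\dot p_m^2+\sum_m(1-c_mJ_{mm})\frac{\dot p_m^2}{J_{mm}}\\
&\le(N+1)\dot X .
\end{align*}
Cauchy--Schwarz gives the second bound.
\end{proof}

\section{Proof of Lemma \ref{lem:kato}}\label{app:kato}
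\begin{proof}
Put $a=|\dot u|$, and extend $a$ and $\theta$ to the root using $u_0=\dot u_0=0$. For neighbors $i,k$ we have $a_i-a_k\le\operatorname{sgn}(\dot u_i)(\dot u_i-\dot u_k)$. Hence $(La)_i\le|\dot z_i|$. Moreover $\sum_{i\in\mathcal N}(La)_i=-(\Lap a)_0\ge0$. The negative entries of $La$ thus have no more total mass than the positive ones, and
\[
\|La\|_1\le2\|\dot z\|_1 .
\]
For $i\in\mathcal N$ we have $(\Lap\theta)_i=-2z_i/B$, so the product rule gives
\[
(Lg)_i=\theta_i(La)_i-\frac{2a_iz_i}{B}-\sum_{k\sim i}\frac{(a_i-a_k)(\theta_i-\theta_k)}{\rho_{ik}} .
\]
We sum absolute values over $i$. Since $|\theta_i|\le1$, the first terms contribute at most $2\|\dot z\|_1$. Since $a\le R|\dot z|$, the second terms contribute at most $\frac2B|\dot z|^\top R|z|$. Each line appears at most twice in the third terms. By \eqref{eq:flow} and \eqref{eq:R}, they contribute at most
\[
\frac4B\sum_j\rho_j|\dot P_j|\,|P_j|\le\frac4B|\dot z|^\top R|z| .
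\]
Finally, $|\dot z|^\top R|z|\le\|\dot z\|_1\|R|z|\|_\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:depth}}\label{app:depth}

\subsection{Upper Bound}
\begin{proof}
\textbf{1. Overlays.} Suppose several subsets of the plane are each partitioned into convex sets, with $\Sigma$ sets in total. Then at most $\Sigma^2$ selections of one set from each partition have a common point.

To see this, choose a witness point for each such selection, and replace each set by the convex hull of the witnesses it contains. The new sets are compact and remain disjoint within each partition. For a selection, take the lexicographically smallest point of the intersection of its new sets. This point determines the selection. It is also the smallest point of the intersection of at most two of the sets, by Helly's theorem applied to these sets and the convex set of all smaller points (cf.\ \cite[Sec.~8.1]{matousek}). The bound follows.

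\textbf{2. Subtree problems.} For $j\in\mathcal N$ and $(a,\omega)\in\mathbb R^2$, define two versions of \eqref{model} for the prosumers in $T_j$, with price $\omega$ for the export $P_j$. In $\mathcal Q_j(a,\omega)$ we fix $u_j=a$ and omit line $j$ and the limits at $j$. In $\mathcal B_j(a,\omega)$ we fix $u_{\pi(j)}=a$ and include them. The \emph{active set} is the set of inequalities that are tight at the optimum.

With the active set fixed, the optimality conditions are linear equations and weak or strict linear inequalities in the parameters, the solution and the multipliers. So the parameters giving that active set form a convex set, on which the optimum is affine.

Let $q_j$ be the number of active sets of $\mathcal Q_j$ over all parameters. Then $\mathcal B_j$ has at most $3q_j$. Indeed, fixing $P_j$ at its optimal value also fixes $u_j$. Dualizing this equation shows that the optimum of $\mathcal B_j(a,\omega)$ solves $\mathcal Q_j(u_j,\omega')$ for some $\omega'$. Bus $j$ itself has three possible states.

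\textbf{3. Recursion.} Problem $\mathcal Q_j(a,\omega)$ splits into $|U_j|$ single-prosumer problems and the problems $\mathcal B_k(a,\omega)$ of the children $k$. For a leaf, $q_j\le2|U_j|+1$. Otherwise Step 1 gives $q_j\le(3|U_j|+3\sum_kq_k)^2$, that is,
\[
9q_j\le\Big(9|U_j|+\sum_k9q_k\Big)^2 .
\]
Let $n_j$ count the buses and prosumers in $T_j$. Powers with exponent at least one are superadditive. Induction therefore gives $9q_j\le(18n_j)^{2^e}$ whenever $T_j$ has height at most $e$.

Finally, \eqref{model} splits into the problems $\mathcal B_k(0,w)$ for the children $k$ of the root. Each active set occupies an interval of prices. So $X$ has at most $\sum_k3q_k\le(18(M+N))^{2^{d-1}}$ breakpoints.
\end{proof}

\subsection{Lower Bound}
\begin{proof}
\textbf{1. Cells.} A \emph{cell} is a market with $\tau=0$ of the following more flexible form. Prosumers and loads may also sit at the root. Each non-root bus has at most one limit, $u_j\le\xi_j$ or $u_j\ge\xi_j$, with arbitrary $\xi_j$. Some dispatch within the capacities must satisfy all these limits strictly. If a cell has best response $F$, let $V_F(w)$ be its maximal revenue minus cost. Then $V_F'=F$.

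Let $\alpha\beta>0$ and $\gamma\in\mathbb R$. There is a cell with the same tree and number of prosumers whose response is $\alpha F(\beta w+\gamma)$. To obtain it, multiply outputs, loads and limits by $\alpha$, and take $\alpha/\beta$ times the old quantity $\text{cost}-\gamma\one^\top z$ as the new cost. If $\alpha<0$, reverse the limits and move the output intervals back to start at zero by adjusting the loads. Its value function is $\frac\alpha\beta V_F(\beta w+\gamma)$ up to a constant.

Call a pair of cells with responses $F,G$ \emph{$k$-alternating} if $F-G$ takes nonzero values of alternating sign at some prices $t_0<\dots<t_k$. Steps 2--5 turn such a pair, with $k\ge4$, into a $k(k-2)$-alternating pair.

\textbf{2. Turning points.} Let $\Delta=V_F-V_G$. For $1\le i\le k$, let $s_i$ maximize $\Delta$ on $[t_{i-1},t_i]$ if $\Delta'(t_{i-1})>0$, and minimize it otherwise. Then $s_i$ is interior, so $F(s_i)=G(s_i)$. For $i<k$, the value $\Delta(t_i)$ lies strictly between $\Delta(s_i)$ and $\Delta(s_{i+1})$. Hence $\Delta(s_1),\dots,\Delta(s_k)$ \emph{zigzags}: its consecutive differences are nonzero and alternate in sign.

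For $\delta>0$ define
\[
e_i(t)=F(t+\delta s_i)+\delta F(s_i)-G(t-3\delta s_i).
\]
Fix $\delta$ so small that $e_i(t_l)$ has the sign of $(F-G)(t_l)$ for all $i,l$. For $1\le l\le k$, let $t_{l,i}$ be the smallest zero of $e_i$ in $(t_{l-1},t_l)$. Since $F$ and $G$ are nondecreasing, $e_1\le\dots\le e_k$. For each $l$, the sequence $t_{l,1},\dots,t_{l,k}$ is therefore monotone. Fix $\Lambda$ with $\Lambda+t_{l,i}-\delta s_i\ge0$ for all $l,i$.

\textbf{3. The bridge.} For $H\in\{F,G\}$ we build a market $\mathcal C_H$. Take a line $0$--$1$--$2$--$3$ with $\rho_1=\rho_2=\rho_3=\varepsilon$ and the single limit $u_3\le0$. Identify buses $1,2,3$ with the roots of three cells whose responses to a price $\omega$ are, respectively,
\[
F(\omega+\Lambda),\qquad \frac\delta2H\Big(\frac{\omega+2\Lambda}{2\delta}\Big),\qquad-\frac13G(-\omega-3\Lambda).
\]
If their exports are $y_1,y_2,y_3$, the new limit reads
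\begin{equation}\label{eq:bridge}
y_1+2y_2+3y_3\le0 .
\end{equation}
Consider first the \emph{ideal} market, in which the attached cells see the voltage deviation $0$ at their roots and are coupled only by \eqref{eq:bridge}. Let $W_H$ be its value function.

At price $w=2t$, give \eqref{eq:bridge} the multiplier $\mu=\Lambda+t-\delta s_i$. The cell at bus $j$ then faces the price $w-j\mu$. The three exports are
\[
F(t+\delta s_i),\qquad\tfrac\delta2H(s_i),\qquad-\tfrac13G(t-3\delta s_i).
\]
Because $F(s_i)=G(s_i)$, the left side of \eqref{eq:bridge} equals $e_i(t)$ for both choices of $H$. At $t=t_{l,i}$ it vanishes and $\mu\ge0$. This dispatch is then optimal, and $W_H$ is the sum of the three cell values. The two markets differ only in the middle cell, so
\begin{equation}\label{eq:replay}
(W_F-W_G)(2t_{l,i})=\delta^2\Delta(s_i)+\text{const}.
\end{equation}
In particular $t_{l,i}\ne t_{l,i+1}$. For each $l$, the function $W_F-W_G$ thus zigzags along $k$ distinct ordered points of $(2t_{l-1},2t_l)$.

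\textbf{4. Positive resistance.} The ideal market has a strictly feasible dispatch. To find one, choose $l$ with $e_1(t_l)<0$, take the corresponding dispatches from Step 3, and mix in a small fraction of the strictly feasible dispatches of the three cells.

The voltages inside the attached cells of $\mathcal C_H$ differ from the ideal ones by $O(\varepsilon)$, uniformly over all dispatches. The objective and \eqref{eq:bridge} are unchanged. So $\mathcal C_H$ is a cell for small $\varepsilon$. A feasible dispatch of either market becomes feasible for the other after mixing in a fraction $O(\varepsilon)$ of the strictly feasible one. Hence the value function of $\mathcal C_H$ tends to $W_H$ pointwise. Fix $\varepsilon>0$ so small that the finitely many strict zigzag inequalities persist.

\textbf{5. Squaring.} By the mean value theorem, the difference of the responses of $\mathcal C_F$ and $\mathcal C_G$ has alternating signs at $k-1$ points in each of the $k$ intervals. Concatenate these lists, dropping at most one point at each junction. At least $(k-1)^2$ points remain. The new pair is therefore $k(k-2)$-alternating, and $k(k-2)\ge k^2/2$.

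\textbf{6. Iteration.} Start with two one-bus cells of $n$ prosumers each, all with $c_m=\overline p_m=1$. The first has $b_m=0,2,\dots,2n-2$ and load $\frac12$. The second has $b_m=1,3,\dots,2n-1$ and no load. At the prices $0,1,\dots,2n$, the difference of their responses alternates between $-\frac12$ and $\frac12$. So this pair is $2n$-alternating.

After $h$ steps we have a $2n^{2^h}$-alternating pair. Each step triples the number of prosumers, adds three to the depth, and replaces $N$ by $3N+3$. This gives the stated sizes, and the root is empty for $h\ge1$. The difference of the two responses has at least $2n^{2^h}-1$ breakpoints. One of them therefore has at least $n^{2^h}$.

\textbf{7. A common band.} In that cell, scale all resistances and all $\xi_j$ by one small factor, so that $|\xi_j|\le B/2$ and $|u_j|\le B/2$ for every dispatch. The response is unchanged. Since $R$ is invertible, extra loads can shift the voltages by any fixed vector. Shift $u_j$ by $\overline u-\xi_j$ if it has an upper limit, by $\underline u-\xi_j$ if it has a lower limit, and by $(\underline u+\overline u)/2$ otherwise. The common band is now equivalent to the original limits. Since $\tau=0$, the response changes only by a constant.
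\end{proof}

\section{Proof of Theorem \ref{thm:every}}\label{app:every}
\begin{proof}
Give the buses off the path zero load. In both models their lines carry no flow and their voltages repeat a voltage on the path, so they can be deleted. Let $n=4k+1$, and consider the normalized problem on the path:
\begin{equation}\label{eq:norm}
\min_{z:\,Rz\le0}\ \tfrac12z^\top Cz+\beta^\top z+\tfrac\tau2z^\top Rz-w\one^\top z .
\end{equation}
Its optimality conditions are $\psi_0=w$ and, for $1\le j\le n$,
\begin{gather*}
c_j(Lu)_j+\beta_j=\psi_j-\tau u_j,\\
u_j\le0,\qquad\mu_j=-(\Lap\psi)_j\ge0,\qquad u_j\mu_j=0 .
\end{gather*}
They have a unique solution, since the objective is strictly convex and $R$ is invertible.

\textbf{1. Induction.} We claim that for some $\beta$ there are $2^k+1$ increasing \emph{test prices} at which $u_n<0$ and $\mu_n>0$ hold alternately, with at least $2^k$ breakpoints strictly between the first and the last. For $k=0$, take $\beta=0$. Then $X=\min(w,0)/(c_1+\tau\rho_1)$, and the prices $\pm1$ work.

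For $k\ge1$, apply the claim to buses $5,\dots,n$ with bus 4 as root. Let $\tilde X$ be their response and $t_0,t_1$ their first and last test prices. If $u_4=0$ and $\psi_4=t\in[t_0,t_1]$, their solution at price $t$ meets all conditions at buses $5,\dots,n$. Stationarity at bus 4 then says that the increment of $(\psi_4,P_4)$ from $t_0$ to $t$ is
\[
\xi(t)=\Big(t-t_0,\ \frac{t-t_0}{c_4}+\tilde X(t)-\tilde X(t_0)\Big).
\]
Both components are strictly increasing.

For a large $\Lambda$, define a base state at $t=t_0$ by
\[
(u_1,\dots,u_4)=(-\Lambda,0,-\Lambda,0),\quad\psi_j=t_0+\Lambda\sum_{j<i\le4}\rho_i,
\]
for $0\le j\le4$. Choose $\beta_1,\dots,\beta_4$ so that stationarity holds in this state. Here $\mu_1=\mu_2=\mu_3=0$. We continue the base state to each $t\in[t_0,t_1]$ in two ways, writing $\delta$ for increments.

\emph{Branch 1.} Add the span solution on $[0,4]$ with terminal data $\xi(t)$. Then $\mu_1=\mu_2=\mu_3=0$, and Lemma~\ref{lem:span} gives $u_2\le0$.

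\emph{Branch 2.} Add the span solution on $[2,4]$ with terminal data $\xi(t)$. For $t>t_0$ it has $\delta\psi_2,\delta P_3<0$. Then add the span solution on $[0,2]$ with terminal data $(\delta\psi_2,\ \delta P_3+\delta\psi_2/c_2)$, which preserves stationarity at bus 2. By Lemma~\ref{lem:span}, $\delta\psi$ decreases on $[0,2]$ and increases on $[2,4]$. Thus $u_2=0$, $\mu_2\ge0$ and $\mu_1=\mu_3=0$.

The increments are bounded independently of $\Lambda$. For large $\Lambda$ we therefore have $u_1,u_3<0$ and $\mu_4=\Lambda+O(1)>0$ on both branches. So both consist of optimal solutions.

Apply Lemma~\ref{lem:span} to $\xi(t')-\xi(t)$ for $t'>t$. It shows that $w=\psi_0$ is strictly decreasing in $t$ on Branch 1 and strictly increasing on Branch 2. The branches thus cover two adjacent price intervals. On each, the graph of $X$ is an invertible affine image of the graph of $\tilde X$ on $[t_0,t_1]$. The number of breakpoints at least doubles. The old test prices are traversed backward and then forward, with $t_0$ shared. This proves the claim.

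\textbf{2. The linearized market.} Fix $w^*\in I$. For $\eta>0$ set
\begin{gather*}
b_j=w^*-\tau\overline u-c_j\overline p_j/2+\eta\beta_j,\\
D_1=\overline p_1/2-\overline u/\rho_1,\qquad D_j=\overline p_j/2\quad(j\ge2).
\end{gather*}
Suppose $(z,u,\mu)$ solves \eqref{eq:norm} at price $t$. Then the outputs $\overline p/2+\eta z$, voltages $\overline u\one+\eta u$ and multipliers $\eta\mu$ satisfy \eqref{kkt} at price $w^*+\eta t$. For small $\eta$, the whole test range maps into $I$, and the capacities and lower limits are slack on it. This proves part 1.

\textbf{3. The AC market.} Use the same data with $\overline u=0$, taking $\beta$ from Step 1 for $\tau=w^*/v_0$. Let $t$ be a test price and $w=w^*+\eta t$. In terms of the injections $z$, the AC objective is a constant plus
\[
\tfrac12z^\top Cz+\eta(\beta-t\one)^\top z+w\sum_jr_j\ell_j .
\]
The no-load state is feasible and makes this expression zero. Since $w>0$ and $\ell\ge0$, every global optimum has $z=O(\eta)$. Induction from the leaves in \eqref{eq:ac}, using $v_j\ge\underline v$, gives $S=O(\eta)$ and $\ell=O(\eta^2)$. Hence $v=v_0\one+O(\eta)$, and only upper voltage limits can bind.

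Near the no-load state, the implicit function theorem makes $(S,\ell,v)$ a smooth function of $z$, with
\begin{align*}
v&=v_0\one+Rz+O(\|z\|^2),\\
\sum_jr_j\ell_j&=z^\top Rz/(2v_0)+O(\|z\|^3).
\end{align*}
Since $R$ is invertible, the constraint gradients are independent. Multipliers $\mu$ therefore exist, and stationarity gives $\mu=O(\eta)$. Dividing the optimality conditions by $\eta$ shows that every limit point of $(z,\mu)/\eta$ as $\eta\to0$ solves the conditions of \eqref{eq:norm} at price $t$. That solution is unique. For small $\eta$, we thus have $v_n<\overline v$ at the test prices with $u_n<0$, and $v_n=\overline v$ at those with $\mu_n>0$.
\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
\begin{proof}
\textbf{1. Transitions force small slacks.} Let $A$ be regular and $\eta\ge0$. Let $Y_A^\eta$ be the set of interior points of $Y_A$ at which every free primal variable $y_k$ is more than $\eta|\dot y_k|$ away from both of its bounds. For a price $w$, put
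\[
\Omega_A^\eta=\Phi_A(Y_A^\eta)+(w\one,0).
\]
The sets $\Omega_A^0$ are disjoint, because on $\Omega_A^0$ the unique optimum determines $A$. They cover the feasible data up to a null set. Call $w$ \emph{$\eta$-critical} if $(b,D)\in\Omega_A^0\setminus\Omega_A^\eta$ for some $A$.

By Lemma~\ref{lem:generic}, each transition $w_0$ has a side on which the switching pair is free. There its primal variable is at distance $|w-w_0|\,|\dot y_k|$ from a bound. For small $\eta$, each transition in $I$ thus contributes its own interval of $\eta$-critical prices, of length $\eta$. The theorems of Fatou and Tonelli give
\begin{equation}\label{eq:fatou}
\Ex K\le\liminf_{\eta\downarrow0}\frac1\eta\int_I\Pr(w\text{ is }\eta\text{-critical})\,dw .
\end{equation}

\textbf{2. Removing all small slacks at once.} Fix $w$ and $A$. Keep the multipliers unchanged and map
\[
p_m\mapsto p_m+\eta|\dot p_m|\Big(1-\frac{2p_m}{\overline p_m}\Big),\qquad u_j\mapsto u_j+\eta g_j,
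\]
with $g$ as in Lemma~\ref{lem:kato}. Primal variables in a bound mode have zero derivative and do not move. There are finitely many patterns, so for all small $\eta$ this is an affine bijection from $Y_A^0$ onto $Y_A^\eta$. Through $\Phi_A$ it induces an affine bijection $\Psi:\Omega_A^0\to\Omega_A^\eta$ with
\[
\det\Psi=\prod_m\Big(1-\frac{2\eta|\dot p_m|}{\overline p_m}\Big)\prod_j\Big(1-\frac{2\eta|\dot u_j|}{B}\Big).
\]

At any point of $\Omega_A^0$ we have $|z|\le\hat z$ and $\|\dot z\|_1\le\|\dot p\|_1$. Also $\max\{1,|U_j|\}\le\hat z_j/p_{\min}$, so
\begin{equation}\label{eq:usum}
\sum_j\max\{1,|U_j|\}\,|\dot u_j|\le\frac{\hat z^\top R|\dot z|}{p_{\min}}\le\frac{\kappa B}{p_{\min}}\|\dot p\|_1 .
\end{equation}
Let $(\delta b,\delta D)$ be the displacement of that point under $\Psi$. By \eqref{eq:phi}, $\delta D=E\,\delta p-\eta Lg$ and $\delta b=-C\,\delta p-\eta\tau E^\top g$, where $|\delta p|\le\eta|\dot p|$ and $|g|\le|\dot u|$. Lemma~\ref{lem:kato} and \eqref{eq:usum} give
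\begin{align*}
\|\delta D\|_1&\le\eta\,(3+6\kappa)\,\|\dot p\|_1,\\
\|\delta b\|_1&\le\eta\,(c_{\max}+\kappa\tau B/p_{\min})\,\|\dot p\|_1,\\
1-\det\Psi&\le\eta\,(2+2\kappa)\,\|\dot p\|_1/p_{\min}.
\end{align*}
We use Assumption~\ref{ass:noise} and the inequality $1-se^{-x}\le(1-s)+x$ for $s\in[0,1]$, $x\ge0$. A change of variables yields
\begin{align*}
\Pr(\Omega_A^0\setminus\Omega_A^\eta)&=\int_{\Omega_A^0}\big(f-(f\circ\Psi)\det\Psi\big)\\
&\le\eta\int_{\Omega_A^0}\Gamma(\kappa)\,\|\dot p\|_1\,f .
\end{align*}
Sum over $A$ and insert the result in \eqref{eq:fatou}. With $\dot p=0$ for infeasible data,
\begin{equation}\label{eq:length}
\Ex K\le\Ex\Big[\Gamma(\kappa)\int_I\|\dot p(w)\|_1\,dw\Big].
\end{equation}

\textbf{3. The length of the path.} Condition on a feasible $D$, which determines $\kappa$. By the first bound of Lemma~\ref{lem:speed}, the integral in \eqref{eq:length} is at most $WM/c_{\min}$.

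For the other bound, fix $w$ and all data except $b_m$. The conditional density $\phi$ of $b_m$ satisfies $\phi(s)\ge\phi(s_0)e^{-|s-s_0|/\sigma_b}$ for all $s,s_0$. Integrating over $s$ gives $\phi\le1/(2\sigma_b)$. The optimal $p_m$ is nonincreasing in $b_m$, stays in $[0,\overline p_m]$, and has derivative $-J_{mm}$ almost everywhere. Hence, for almost every $D$,
\[
\Ex\Big[\int_I\operatorname{tr}J\,dw\ \Big|\ D\Big]\le\frac{WMp_{\max}}{2\sigma_b}.
\]
Also $\int_I\dot X\,dw\le Mp_{\max}$. The second bound of Lemma~\ref{lem:speed} and Cauchy--Schwarz now give
\[
\Ex\Big[\int_I\|\dot p\|_1\,dw\ \Big|\ D\Big]\le Mp_{\max}\sqrt{\frac{(N+1)W}{2\sigma_b}} .
\]
Neither bound depends on $D$, and $\Gamma$ is affine. So \eqref{eq:length} implies \eqref{eq:main}.
\end{proof}

\end{appendices}

\end{document}
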